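\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newenvironment{pf}{\noindent{\sc proof.} }{\hfill$\square$\bigskip}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Tracking an eigenvalue of a Hermitian block tridiagonal matrix\\ in polylogarithmic time per update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how fast an eigenvalue can be updated when the entries of a Hermitian block tridiagonal matrix change one at a time. Suppose the matrix has order $n$ and block size $p$, and its norm stays at most $1$. For any prescribed $k$ we maintain the $k$th eigenvalue to absolute accuracy $\eps$ in worst-case time $(p\log(n/\eps))^{O(1)}$ per update, after preprocessing that is nearly linear in $n$. The algorithm is deterministic, and the bound includes the cost of finite precision arithmetic. Nothing is assumed about the size of the updates, spectral gaps or eigenvector decay. If the index may be chosen freely at each query, we obtain time $\sqrt n\,(p\log(n/\eps))^{O(1)}$ per operation. Assuming the online matrix-vector conjecture, the exponent $1/2$ is optimal, even for tridiagonal matrices and inverse polynomial accuracy.
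\end{abstract}

\section{Introduction}
A basic question about a Hermitian matrix is what happens to one of its eigenvalues when a few entries change. For matrices with block structure, Nakatsukasa \cite{nak} gives bounds that can be far smaller than Weyl's. He shows that an eigenvector decays along any stretch of a tridiagonal matrix whose Gerschgorin disks avoid the eigenvalue, so that a perturbation at the far end of the stretch has almost no effect. This accounts for the close eigenvalue pairs of Wilkinson's matrices and, for suitably graded matrices, for the success of aggressive early deflation \cite{bbm,kre}. Localized eigenvectors are also the basis of the recent eigensolver \cite{dwc}.

In general eigenvectors do not decay, and the effect of a local change has to be computed. The goal of this paper is to show that for every block tridiagonal matrix this can be done in time polylogarithmic in the order, for an unlimited sequence of changes. An \emph{update} replaces one entry $A_{ij}$, together with $A_{ji}=\overline{A_{ij}}$, by a new value. Updates are not known in advance.

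The standard methods cost at least $n$ per update. Bisection needs $O(n\log(1/\eps))$ operations for one eigenvalue of a tridiagonal matrix \cite{par}. Rank-one modification \cite{bns} and divide-and-conquer reach nearly linear cost when accelerated by the fast multipole method \cite{ge,ox}, and they process the whole spectrum. For general matrices, the dynamic algorithm of \cite{fs} uses about $n^2$ operations per update. The Sturm count at one fixed shift can be updated quickly with a balanced tree of transfer matrices, but following an eigenvalue with a grid of fixed shifts takes $1/\eps$ of them. We know of no earlier bound that is sublinear in $n$ and polylogarithmic in $1/\eps$, even for the median eigenvalue of a tridiagonal matrix.

Our results are as follows. Let $A$ have order $n$ and block size $p$, assume $\|A\|\le1$ throughout, and ask for absolute accuracy $\eps$. In (i) and (ii) we suppress a factor $(p\log(n/\eps))^{O(1)}$.
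\begin{itemize}
\item[(i)] After preprocessing in time $n$, any prescribed eigenvalue $\lambda_k(A)$ can be maintained in constant worst-case time per update (Theorem \ref{main}).
\item[(ii)] For $d$ prescribed consecutive eigenvalues and any $1\le s\le d$, we can process an update in time $d/s$ and report any one of these eigenvalues in time $s$ (Theorem \ref{main}). Thus the whole spectrum is accessible in time $\sqrt n$ per operation.
\item[(iii)] For $d=n$ the exponents in this trade-off are optimal, provided the online matrix-vector conjecture \cite{hkns} holds. This is so even for $p=1$ and $\eps=n^{-O(1)}$ (Theorem \ref{lower}).
\end{itemize}
The upper bounds hold for any fixed sparsity pattern that comes with a shallow elimination tree, in particular for patterns of small treewidth. We have not optimized the suppressed factor, and we make no claim about practical speed.

Several ingredients are known. Describing a block by its modes near a target is the idea of substructuring \cite{bl}. Moment matching by Krylov spaces is classical \cite{gm}, and grouping poles by their distance from the target comes from the multipole method \cite{gr}. Our merge step is that of Gu and Eisenstat \cite{ge}. Rebuilding at geometrically spaced intervals follows \cite{bs,ol}, and shrinking a problem to the size of a batch of updates recalls Eppstein's offline algorithm for spanning trees \cite{epp}. The new point is that $t$ updates can be absorbed at a cost nearly linear in $t$ if one keeps only a spectral window containing $O(t)$ eigenvalues. To control the errors we use a perturbation bound for a diagonal block that holds whatever the rest of the matrix is, so that later updates cannot invalidate it.

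Section \ref{prelim} sets up this kind of bound, and Section \ref{two} proves it for a 2-by-2 block form. Section \ref{btri} gives the algorithm, and Section \ref{tri} gives the lower bound. The appendix treats the merge step in finite precision.

Notations: $\|\cdot\|$ is the spectral norm. $\lambda_i(H)$ is the $i$th smallest eigenvalue of $H$, taken to be $-\infty$ if $i\le0$ and $+\infty$ if $i$ exceeds the order of $H$. A \emph{window} is a compact interval $W$, and $[x]_W$ is the point of $W$ nearest to $x\in[-\infty,\infty]$. We assume $n\ge2$ and $\eps<1/2$, and put $L=\log_2(n/\eps)$. Input entries have real and imaginary parts that are binary fractions of $O(L)$ bits. Time is measured on a random access machine with $O(\log n)$-bit words. $\Ot(f)$ means $f\cdot(hL)^{O(1)}$ with an absolute exponent, where $h\le n$ is the height of the tree in Section \ref{btri}. For block tridiagonal matrices $h=O(p\log n)$.

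\section{Preliminaries}\label{prelim}
We use Weyl's theorem and two forms of interlacing \cite{par}. An update adds a matrix with at most one positive and one negative eigenvalue. Hence, if $\widehat A$ arises from $A$ by $t$ updates,
\begin{equation}\label{inter}
\lambda_{i-t}(A)\le\lambda_i(\widehat A)\le\lambda_{i+t}(A)\qquad(i\in\mathbb Z).
\end{equation}
Also, deleting $q$ rows and the corresponding columns increases the number of eigenvalues in any interval by at most $q$.

The next lemma is the first-order formula on which \cite{nak} is built, with an explicit remainder.

\begin{lem}\label{first}
Let $\lambda_k(A)$ have unit eigenvector $x$ and distance at least $g>0$ from the other eigenvalues. If $E$ is Hermitian and $\|E\|\le g/4$, then
\[
|\lambda_k(A+E)-\lambda_k(A)-x^HEx|\le 2\|E\|^2/g .
\]
\end{lem}
\begin{pf}
Split the space into $x$ and $x^\perp$. The number $\lambda_k(A)+x^HEx$ is the $k$th eigenvalue of the block diagonal part of $A+E$, and it is at least $g/2$ away from the spectrum of the other block. The off-diagonal block has norm at most $\|E\|$. By the quadratic residual bound \cite{mat,lili}, it moves this eigenvalue by at most $\|E\|^2/(g/2)$.
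\end{pf}

We now define what it means for one diagonal block to stand in for another. A \emph{model} of order $m\ge0$ with $q$ \emph{ports} is a triple $\M=(K,B,c)$, where $K$ is $m$-by-$m$ Hermitian, $B$ is $m$-by-$q$ and $c\in\mathbb Z$. The offset $c$ counts discarded eigenvalues that lie below the window of interest. A \emph{completion} is a Hermitian matrix $X$ of any order at least $q$. Padding $B$ on the right with zero columns, we put
\[
H(\M,X)=\begin{bmatrix}K&B\\B^H&X\end{bmatrix},\qquad
\lambda_i(\M,X)=\lambda_{i-c}\bigl(H(\M,X)\bigr).
\]
For two models with the same number of ports, define
\[
\Delta_W(\M,\M')=\sup_{X,\ i\in\mathbb Z}\bigl|[\lambda_i(\M,X)]_W-[\lambda_i(\M',X)]_W\bigr| .
\]

Models are combined in two ways. The \emph{sum} $\M\oplus\N$ takes the direct sum of the matrices $K$, stacks the matrices $B$ and adds the offsets. \emph{Bordering} absorbs the last port. If $B=[B_0\ \ z]$, with $z$ the last column, and a row $(u,a)\in\mathbb C^{1\times(q-1)}\times\mathbb R$ is given, then
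\[
\M^+=\left(\begin{bmatrix}K&z\\z^H&a\end{bmatrix},\begin{bmatrix}B_0\\u\end{bmatrix},c\right).
\]

\begin{lem}\label{rules}
Let $\M=(K,B,c)$ and $\M'=(K',B',c')$.
\begin{itemize}
\item[(a)] $\Delta_W$ satisfies the triangle inequality, and $\Delta_{W'}\le\Delta_W$ if $W'\subset W$.
\item[(b)] If the orders and offsets agree and $Q$ is unitary, then
\[
\Delta_W(\M,\M')\le\|K'-Q^HKQ\|+\|B'-Q^HB\|.
\]
\item[(c)] Adding the same model to $\M$ and $\M'$, or bordering both by the same row, does not increase $\Delta_W$.
\item[(d)] $\bigl|[\lambda_{i-c}(K)]_W-[\lambda_{i-c'}(K')]_W\bigr|\le\Delta_W(\M,\M')$ for every $i$.
\end{itemize}
\end{lem}
\begin{pf}
For (a), note that $[x]_{W'}=[[x]_W]_{W'}$ and that $[\cdot]_{W'}$ is $1$-Lipschitz. Part (b) is Weyl's theorem. For (c), each of $H(\M\oplus\N,X)$ and $H(\M^+,X)$ is a symmetric permutation of $H(\M,Y)$, for a completion $Y$ that does not depend on $\M$. For (d), take $X=tI_q$ and let $t\to+\infty$. Then $\lambda_i(\M,X)\to\lambda_{i-c}(K)$ in $[-\infty,\infty]$.
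\end{pf}

When the right side of (b) is at most $\delta$ for some $Q$, we call $\M'$ a \emph{$\delta$-rounding} of $\M$.

\section{2-by-2 block case}\label{two}
A block whose spectrum is separated from the window can be replaced by a small block, even if none of its couplings is small.

\begin{thm}\label{reduce}
Let $\M=(K,B,c)$ have order $m$ and $q$ ports, with the spectrum of $K$ in $[\sigma-\rho,\sigma+\rho]$. Let $W$ be a window with $D=\dist(\sigma,W)>\rho$. For $r\ge1$, let the $m'\le rq$ columns of $V$ be an orthonormal basis of the range of $[B\ \ KB\ \cdots\ K^{r-1}B]$. Put
\[
\M'=(V^HKV,\ V^HB,\ c'),
\]
where $c'=c+m-m'$ if $\sigma$ is to the left of $W$, and $c'=c$ otherwise. Then
\begin{equation}\label{bound}
\Delta_W(\M,\M')\le\frac{2\|B\|^2}{D-\rho}\left(\frac\rho D\right)^{2r}.
\end{equation}
\end{thm}
\begin{pf}
Write $K'=V^HKV$ and $B'=V^HB$, and let $\xi$ be the right side of \eqref{bound}. The spectrum of $K'$ also lies in $[\sigma-\rho,\sigma+\rho]$. By induction $K^jB=VK'^jB'$ for $j\le r-1$, and therefore $B^HK^jB=B'^HK'^jB'$ for $j\le2r-1$. For $x\in W$ let
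\[
F(x)=B^H(K-xI)^{-1}B=-\sum_{j\ge0}\frac{B^H(K-\sigma I)^jB}{(x-\sigma)^{j+1}},
\]
and define $G(x)$ in the same way from $K'$ and $B'$. The first $2r$ terms of the two series agree, so $\|F(x)-G(x)\|\le\xi$.

Let $n_-$ count negative eigenvalues, and pad $F$ and $G$ with zeros to the order of a given completion $X$. Since inertia is additive over a Schur complement, $\lambda_i(\M,X)<x$ holds exactly when
\[
i\le c+n_-(K-xI)+n_-\bigl(X-xI-F(x)\bigr).
\]
The choice of $c'$ gives $c+n_-(K-xI)=c'+n_-(K'-xI)$. Hence
\[
\lambda_i(\M,X)<x\iff\lambda_i\bigl(\M',X+G(x)-F(x)\bigr)<x .
\]
By Weyl's theorem the second inequality implies $\lambda_i(\M',X)<x+\xi$.

Let $y=[\lambda_i(\M,X)]_W$. If $y<\max W$, we let $x$ decrease to $y$ and obtain $[\lambda_i(\M',X)]_W\le y+\xi$. If $y=\max W$, this inequality is trivial. Exchanging the two models completes the proof.
\end{pf}

We make two remarks.
\begin{itemize}
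\item In a block Lanczos basis started from $B$, the matrix $K$ is block tridiagonal and separated from $W$, and $\M'$ cuts it off after $r$ blocks. This is the situation studied in \cite{nak}. Below we produce it by a change of basis, so it need not be assumed.
\item Aggressive early deflation diagonalizes $K$ and discards the modes whose rows of $B$ are negligible. There may be no such modes. Theorem \ref{reduce} discards all but $rq$ directions in every group of modes that is separated from the window.
\end{itemize}

We next apply the theorem to an arbitrary block, for a window that is not known in advance. Call a model \emph{diagonal} if $K$ is diagonal, and call the diagonal entries its \emph{poles}. Fix a power of two $\delta\le1/n$ with $\log(1/\delta)=O(L)$. In the next two lemmas all models have order at most $n$, at most $h$ ports, and entries of $O(L)$ bits. The output entries are rounded to a length that depends only on $n$ and $\delta$.

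\emph{Dyadic intervals} are those obtained from $[-4,4)$ by repeated halving, down to length $\delta$. Given $W\subset[-3,3]$, such an interval $J$ is \emph{far} if $\dist(J,W)\ge|J|$. A maximal far interval satisfies $\dist(J,W)<3|J|$, because its parent is not far. So there are at most four maximal far intervals of each length, and $O(L)$ in all. They are disjoint, and they cover every point of $[-4,4)$ at distance at least $2\delta$ from $W$.

\begin{lem}[trimming]\label{trim}
A diagonal model $\M$ of order $m$ with $\|K\|,\|B\|\le2$ can be preprocessed in time $\Ot(m+1)$ so that the following holds. Given a window $W\subset[-1,1]$, let $m_W$ be the number of poles within $2\delta$ of $W$. In time $\Ot(m_W+1)$ we can output a diagonal model $\M'$, of order $\Ot(m_W+1)$ and at most $m$, such that $\Delta_W(\M,\M')\le2n\delta$.
\end{lem}
\begin{pf}
Sort the poles and put $r=\log_2(1/\delta)+2$. For each dyadic interval $J$ that contains a pole, we record how many it contains and compute a \emph{summary}. Start with the empty model and add the poles in $J$, with their rows of $B$, one at a time. After each addition, compress as in Theorem \ref{reduce}, and replace the result by a diagonal $\delta$-rounding with poles in the closure of $J$.

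Each step concerns a matrix of order at most $rh+1$. It takes time $\Ot(1)$, for instance by exact rational Gram--Schmidt followed by normalization and Jacobi's method. Every pole lies in $O(L)$ dyadic intervals, so the total time is $\Ot(m+1)$.

Given $W$, output the sum of the summaries of the maximal far intervals and of the poles outside these intervals. For each such interval to the left of $W$, add the number of discarded dimensions to the offset of $\M$. Binary search locates all these items. The bounds on time and order follow.

During the construction of a summary the coupling matrix has norm at most $2+n\delta\le3$. If $J$ is far, Theorem \ref{reduce} applies with $\rho=|J|/2$ and $D\ge3\rho$. Each compression therefore contributes at most $18\cdot9^{-r}/\delta\le\delta$ to $\Delta_W$, and each rounding contributes at most $\delta$. The intervals used are disjoint, so Lemma \ref{rules} gives a total of at most $2m\delta$.
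\end{pf}

\begin{lem}[merging]\label{merge}
Let $\M$ be diagonal of order $m$, and suppose that both matrices of the bordered model $\M^+$ have norm at most $2$. A diagonal $\delta$-rounding of $\M^+$ can be computed in time $\Ot(m+1)$.
\end{lem}
This is the arrowhead step of \cite{ge}. The appendix proves it with the precision accounted for.

\section{Block tridiagonal case}\label{btri}
An \emph{elimination tree} for $A$ is a rooted tree on the indices $1,\dots,n$, with at most two children per node, such that $A_{ij}=0$ unless $i=j$ or one of $i,j$ is an ancestor of the other. Its height $h$ is the largest number of nodes on a path from the root. We fix such a tree and allow every update that respects it.

For a block tridiagonal matrix with blocks of order at most $p$, put the indices of the middle block on a path, and attach below it the trees of the two halves. This gives $h=O(p\log n)$. A graph of treewidth $w\ge1$ can be split into two parts, each with at most two thirds of the vertices, by removing at most $w+1$ vertices. The same construction then gives $h=O(w\log n)$; see \cite{bghk}.

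\subsection{Basic idea}
Let $U_v$ be the set of nodes in the subtree of $v$, including $v$, and let $\partial v$ list the proper ancestors of $v$, starting from the root. The \emph{true model} at $v$ is
\[
\A_v=\bigl(A[U_v,U_v],\ A[U_v,\partial v],\ 0\bigr).
\]
It is the sum of the true models of the children of $v$, bordered by the \emph{row of $v$}, which is $(A[v,\partial v],A_{vv})$. The root has no ports, and its matrix is $A$. An update changes one row. It therefore changes the true models only at one node and its ancestors.

Consider $t$ updates. They affect at most $th$ nodes, and by \eqref{inter} they leave the $k$th eigenvalue in $[\lambda_{k-t}(A),\lambda_{k+t}(A)]$. By interlacing, the unaffected subtrees together have only $O(th)$ eigenvalues in the interior of this window. After trimming, their models have total order $\Ot(t)$, so the affected nodes can be rebuilt in time $\Ot(t)$. The rebuilt models are valid only in the window. For this reason we keep nested windows and renew the wider ones less often.

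Large clusters of eigenvalues may lie at the ends of a window. We avoid them by moving the ends slightly inward.

\subsection{Snapshots}
Put $\eta=5n^2\delta$, where $\delta$ is the largest power of two for which
\begin{equation}\label{eta}
(5\log_2n+11)\,\eta\le\eps .
\end{equation}
Say that $\M$ is \emph{$\xi$-accurate} on $W$ for a model $\A=(K,B,0)$ if $\Delta_W(\M,\A)\le\xi$ and, for some $V$ with orthonormal columns,
\[
\bigl\|H(\M,0)-H\bigl((V^HKV,V^HB,0),0\bigr)\bigr\|\le\xi .
\]
The second condition is used only to bound norms. If $\A$ is a true model and $\xi\le1$, it shows that both matrices of $\M$ have norm at most $2$, as Lemmas \ref{trim} and \ref{merge} require.

The parameters $\xi$ add under sums and are unchanged by bordering. A $\delta$-rounding increases $\xi$ by at most $\delta$, and trimming increases it by at most $2n\delta$. For the first condition these statements are Lemmas \ref{rules} and \ref{trim}. For the second they follow from the triangle inequality, since trimming consists of compressions to subspaces and at most $n$ roundings.

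Write $\bar\lambda_i(A)=[\lambda_i(A)]_{[-1,1]}$ for $i\in\mathbb Z$. These numbers satisfy \eqref{inter}, and they equal the eigenvalues for $1\le i\le n$. A \emph{snapshot} of $A$ for an integer range $I$, with \emph{slack} $\gamma$, consists of the following.
\begin{itemize}
\item A window $W\subset[-1,1]$ with $\dist(\bar\lambda_i(A),W)\le\gamma$ for all $i\in I$.
\item Unless $W$ is a single point, a copy of the tree. Each node $v$ holds its row and a diagonal model $\M_v$ of order at most $|U_v|$. This model is preprocessed as in Lemma \ref{trim} and is $5n\delta|U_v|$-accurate for $\A_v$ on $W$.
\end{itemize}
Snapshots are never modified, so they may share subtrees.

If the root model has matrix $K$ and offset $c$, put $\mu_i=[\lambda_{i-c}(K)]_W$. If $W$ is a point, let $\mu_i$ be that point. Each $\mu_i$ can be read in time $\Ot(1)$, and Lemma \ref{rules}(d) gives
\begin{equation}\label{read}
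\bigl|\mu_i-[\lambda_i(A)]_W\bigr|\le\eta\quad(i\in\mathbb Z),\qquad
|\mu_i-\bar\lambda_i(A)|\le\gamma+\eta\quad(i\in I).
\end{equation}

A \emph{full} snapshot has $W=[-1,1]$, $I=\mathbb Z$ and slack $0$. It is obtained by applying Lemma \ref{merge} at every node, from the leaves upward. Since $\sum_v|U_v|\le nh$, this takes time $\Ot(n)$.

\begin{prop}\label{refine}
Suppose we are given a snapshot of $A$ for $[i_1-t,i_2+t]$ with slack $\gamma$, where $i_1\le i_2$, and a list of $t$ updates that turn $A$ into $\widehat A$, with $\|A\|,\|\widehat A\|\le1$. A snapshot of $\widehat A$ for $[i_1,i_2]$ with slack $\gamma+5\eta$ can be computed in time $\Ot(i_2-i_1+t+1)$.
\end{prop}
\begin{pf}
We may assume $t\ge1$.

\emph{The new window.} Let $W$ be the given window, and put $\mu^-=\mu_{i_1-t}$ and $\mu^+=\mu_{i_2+t}$. For $i\in[i_1,i_2]$, the number $y=\bar\lambda_i(\widehat A)$ lies between $\bar\lambda_{i_1-t}(A)$ and $\bar\lambda_{i_2+t}(A)$. Thus $\dist(y,W)\le\gamma$, and $[y]_W\in[\mu^--\eta,\mu^++\eta]$ by \eqref{read}.

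If $\mu^+-\mu^-\le8\eta$, we return the single point $(\mu^-+\mu^+)/2$, which is within $\gamma+5\eta$ of $y$. This covers the case where $W$ is a point. Otherwise we take
\[
W'=[\mu^-+4\eta,\ \mu^+-4\eta]\subset W,
\]
and again $\dist(y,W')\le\gamma+5\eta$.

\emph{The new models.} Call a node \emph{affected} if its subtree contains an updated row. Call it a \emph{frontier} node if it is unaffected and its parent is affected. There are at most $th$ affected nodes and at most $2th$ frontier nodes. The subtrees of frontier nodes are shared with the given snapshot. Their true models have not changed, and their stored models remain accurate on $W'$ by Lemma \ref{rules}(a).

Make a temporary copy of each frontier model, trimmed to $W'$. Then visit the affected nodes from the bottom up. At $v$, form the sum of the new or trimmed models of its children, border it by the new row of $v$, apply Lemma \ref{merge}, and preprocess the result. Its accuracy on $W'$ is at most
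\[
5n\delta(|U_v|-1)+2\cdot2n\delta+\delta\le5n\delta|U_v| .
\]
So we have a snapshot of $\widehat A$.

\emph{The cost.} Let $W''=[\mu^-+2\eta,\mu^+-2\eta]$, which lies in the interior of $W$. If $\lambda_i(A)\in W''$, then \eqref{read} gives
\[
[\lambda_{i_1-t}(A)]_W<[\lambda_i(A)]_W<[\lambda_{i_2+t}(A)]_W ,
\]
and so $i_1-t<i<i_2+t$. Deleting the affected indices from $A$ leaves the direct sum of the matrices $A[U_w,U_w]$ over the frontier nodes $w$. By interlacing, these matrices have at most $i_2-i_1+2t+th$ eigenvalues in $W''$ altogether.

Now let $\M_w=(K,B,c)$ be a frontier model, and let $\lambda_{i-c}(K)$ be a pole within $2\delta\le\eta$ of $W'$. This pole lies in $W$. By Lemma \ref{rules}(d), applied on $W$, the number $[\lambda_i(A[U_w,U_w])]_W$ is within $\eta$ of it and hence lies in $W''$. Since $W''$ is interior to $W$, the eigenvalue $\lambda_i(A[U_w,U_w])$ itself lies in $W''$. The frontier models therefore have at most $i_2-i_1+2t+th$ such poles in total.

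By Lemma \ref{trim}, the total time for trimming and the total order of the trimmed models are $\Ot(i_2-i_1+t)$. The order of a new model at $v$ is the total order of the trimmed models below $v$ plus the number of affected nodes in $U_v$. Each node has at most $h$ ancestors, so the new models also have total order $\Ot(i_2-i_1+t)$. By Lemmas \ref{trim} and \ref{merge}, they are built and preprocessed within the same bound.
\end{pf}

\subsection{Maintaining the eigenvalues}
We can now prove the main result.

\begin{thm}\label{main}
Let $A$ be an $n$-by-$n$ Hermitian matrix with a given elimination tree of height $h$. Suppose that $A$ undergoes any number of updates that respect the tree, with $\|A\|\le1$ at all times. Fix integers $k,d,s$ with $1\le k\le k+d-1\le n$ and $1\le s\le d$. There is a deterministic data structure, with preprocessing time and space $\Ot(n)$, that
\begin{itemize}
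\item processes each update in worst-case time $\Ot(d/s)$, and
\item given any $i\in[k,k+d-1]$, returns the current $\lambda_i(A)$ with error at most $\eps$, in worst-case time $\Ot(s)$.
\end{itemize}
In particular, for a block tridiagonal matrix with block size $p$ and norm at most $1$, any prescribed eigenvalue can be output to accuracy $\eps$ after each update in time $(p\log(n/\eps))^{O(1)}$.
\end{thm}
\begin{pf}
Let $s_\ell=2^\ell s$ for $0\le\ell\le\Lambda$, where $\Lambda\le\log_2n+1$ is the least integer with $s_\Lambda\ge n$. Put
\[
I_\ell=[k-4s_\ell,\ k+d-1+4s_\ell].
\]
Let $A^{(\tau)}$ be the matrix after $\tau$ updates. We keep a log of the last $4s_\Lambda$ updates. Initially every level $\ell$ holds the full snapshot of $A^{(0)}$.

Whenever $\tau$ is a positive multiple of $s_\ell$, level $\ell$ starts to compute a snapshot of $A^{(\tau)}$ for $I_\ell$. It spreads this work evenly over the next $s_\ell$ updates. At each time, we finish the jobs that are due before starting new ones. The latest finished snapshot of level $\ell$ is then always fewer than $2s_\ell$ updates old.

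Level $\Lambda$ computes a full snapshot, recovering $A^{(\tau)}$ from the rows of its latest snapshot and the log. This costs $\Ot(1)$ per update. A level $\ell<\Lambda$ applies Proposition \ref{refine} to the latest finished snapshot of level $\ell+1$. That snapshot is $t<4s_\ell$ updates old, and $I_{\ell+1}$ extends $I_\ell$ by $4s_\ell$ on each side, so the proposition applies. The job costs $\Ot(d+s_\ell)$, which is $\Ot(d/s_\ell+1)$ per update. Summing over the levels gives $\Ot(d/s)$.

To report $\lambda_i$, apply Proposition \ref{refine} to the latest finished snapshot of level $0$, with $i_1=i_2=i$ and $t<2s$. Return $\mu_i$ and discard the new snapshot. This takes time $\Ot(s)$. Every snapshot of level $\ell$ has slack at most $5(\Lambda-\ell)\eta$, however many updates have been made. By \eqref{read} and \eqref{eta}, the error is at most $(5\Lambda+6)\eta\le\eps$.

It remains to bound the space. A level-$\ell$ snapshot of $A^{(\tau)}$ is superseded at time $\tau+2s_\ell$, and every snapshot derived directly from it is started before then. By induction on $\ell$, nothing refers to it after time $\tau+4s_\ell$. Hence each level can cycle through five buffers of size $\Ot(n)$.
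\end{pf}

Two extensions follow directly.
\begin{itemize}
\item The index $k$ may move by one with each update. It suffices to use margins $8s_\ell$ in $I_\ell$, around the value of $k$ at the start of the job. The updates and the movement of $k$ each use fewer than $4s_\ell$ of the additional $8s_\ell$ indices in $I_{\ell+1}$.
\item Eigenvector components are available when the eigenvalue is isolated. Suppose that $\|A\|\le1/2$ and that $\lambda_k$ currently has distance at least $g\ge16\eps$ from the other eigenvalues. Change one entry by about $\sqrt{\eps g}$, query $\lambda_k$, and undo the change. By Lemma \ref{first}, the difference quotients for a real and an imaginary change give any entry of $xx^H$ with error $O(\sqrt{\eps/g})$. For $d=s=1$ this takes time $\Ot(1)$.
\end{itemize}

\section{Tridiagonal case: a lower bound}\label{tri}
For $d=n$, Theorem \ref{main} gives update time $\Ot(n/s)$ and query time $\Ot(s)$. We show that this trade-off is conditionally optimal. By Lemma \ref{first}, small diagonal updates followed by eigenvalue queries multiply a vector by the matrix of squared eigenvector components. We first show that this matrix can encode arbitrary data.

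\subsection{Glued mirror-symmetric matrices}
Wilkinson's matrix consists of a tridiagonal block and its mirror image, joined through one middle index. We join many matrices of this form, choosing all the blocks to have the same spectrum. Spectra of glued matrices are studied in \cite{pv}. In this section $C_0$ is a sufficiently large absolute constant.

\begin{prop}\label{encode}
Let $M\in\{0,1\}^{P\times R}$ with $P\ge2$, and let $n=2R(P+1)-1$. There are a real symmetric tridiagonal matrix $T$ of order $n$ with $\|T\|\le1/2$, indices $j_1,\dots,j_R$, and eigenpairs $(\theta_a,x_a)$ of $T$ with $\|x_a\|=1$ for $1\le a\le P$, such that
\begin{equation}\label{comp}
x_a(j_b)^2=c_a\zeta_b(1+M_{ab}),\qquad c_a\ge n^{-C_0},\quad \tfrac12\le\zeta_b\le1 .
\end{equation}
Each $\theta_a$ is simple and at least $n^{-C_0}$ away from the other eigenvalues. All these data can be computed to any inverse polynomial accuracy in polynomial time.
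\end{prop}
\begin{pf}
We use two classical facts about Jacobi matrices, that is, real symmetric tridiagonal matrices with positive off-diagonal entries \cite{bg,par}. Any distinct eigenvalues, together with any positive squared first eigenvector components that sum to $1$, determine a unique Jacobi matrix. Also, the product of the first and last components of a unit eigenvector for $\theta$ is the product of the off-diagonal entries divided by $\chi'(\theta)$, where $\chi$ is the characteristic polynomial.

\emph{The blocks.} The $P$-by-$P$ Jacobi matrix with zero diagonal and off-diagonal entries $1/8$ has eigenvalues $\theta_a=\frac14\cos\frac{\pi a}{P+1}$. The first and last components of its unit eigenvectors both have square
\[
w_a=\frac2{P+1}\sin^2\frac{\pi a}{P+1}\ge\frac8{(P+1)^3}.
\]
Thus $w_a$ is proportional to $1/|\chi'(\theta_a)|$. Let $T_b$ be the Jacobi matrix with the same eigenvalues and with squared first components $w_a(1+M_{ab})^{-1/2}/Z_b$. The normalizing constant satisfies $2^{-1/2}\le Z_b\le1$. By the second fact, the squared last components are $w_a(1+M_{ab})^{1/2}/Z_b'$, with $1\le Z_b'\le2^{1/2}$. The ratio of the last square to the first is therefore
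\begin{equation}\label{ratio}
\zeta_b(1+M_{ab})\in[\tfrac12,2],\qquad\text{where }\zeta_b=Z_b/Z_b' .
\end{equation}

The product of the first $j$ off-diagonal entries is the least weighted norm of a monic polynomial of degree $j$. The new weights are within a factor $\sqrt2$ of the $w_a$, so the off-diagonal entries of $T_b$ are within a factor $\sqrt2$ of $1/8$. The Lanczos recurrence, run with polynomially many bits, therefore computes $T_b$ to the required accuracy.

\emph{Gluing.} Let $G_{2b-1}=T_b$, and let $G_{2b}$ be $T_b$ with the order of its indices reversed. Form $T$ by placing $G_1,\dots,G_{2R}$ along the diagonal, with one separating index between consecutive blocks. Each separator has diagonal entry $0$ and is coupled to its two neighbors by $1/8$. Then $\|T\|\le1/4+1/4$. Let $j_b$ be the last index of $G_{2b-1}$.

Fix $a$. Let $y_j$ be a unit eigenvector of $G_j$ for $\theta_a$, with first component $f_j$ and last component $l_j$. Put $|\xi_{2b-1}|=|\xi_{2b}|=1/|f_{2b-1}|$. Mirror symmetry gives $|\xi_jl_j|=|\xi_{j+1}f_{j+1}|$ for $j<2R$, so we can choose the signs to make
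\begin{equation}\label{match}
\xi_jl_j+\xi_{j+1}f_{j+1}=0 .
\end{equation}
The vector $x$ that equals $\xi_jy_j$ on $G_j$ and vanishes at the separators satisfies $Tx=\theta_ax$. With $x_a=x/\|x\|$ and $c_a=\|x\|^{-2}$, equation \eqref{ratio} and the lower bound on $w_a$ give \eqref{comp}.

\emph{The gap.} Let $u$ be a unit eigenvector orthogonal to $x$, with eigenvalue $\theta_a+\omega$. Write $\lesssim$ for an inequality up to a factor $n^{O(1)}$. Let $u_j$ be the part of $u$ on $G_j$, and let $\sigma_j$ be its entry at the separator after $G_j$, with $\sigma_0=\sigma_{2R}=0$. Then
\begin{equation}\label{blockeq}
(G_j-\theta_aI)u_j+\tfrac18(\sigma_{j-1}e_1+\sigma_je_P)=\omega u_j .
\end{equation}
Taking the inner product with $y_j$ gives $|f_j\sigma_{j-1}+l_j\sigma_j|\le8|\omega|$. The ratios $|f_j/l_j|$ are at most $\sqrt2$ and are reciprocal within each mirror pair. Any product of consecutive ratios is therefore at most $2$. Since $1/|l_j|\lesssim1$, we get $|\sigma_j|\lesssim|\omega|$ for all $j$.

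The eigenvalues of $G_j$ are separated by at least a constant times $P^{-2}$. So \eqref{blockeq} gives $\|u_j-\kappa_j\xi_jy_j\|\lesssim|\omega|$ for some scalars $\kappa_j$. The eigenvalue equation at the $j$th separator, together with \eqref{match}, now yields
\[
|\kappa_j-\kappa_{j+1}|\,|\xi_jl_j|\lesssim|\omega|.
\]
As $|\xi_jl_j|\ge2^{-1/2}$, it follows that $\|u-\kappa_1x\|\lesssim|\omega|$. The left side is at least $1$, so $|\omega|\ge n^{-O(1)}$.
\end{pf}

\subsection{Optimality of the trade-off}
In the online matrix-vector problem, an $N$-by-$N$ Boolean matrix is given. Then $N$ Boolean vectors arrive one at a time, and each Boolean product must be output before the next vector is seen. The \emph{OMv conjecture} \cite{hkns} states that there is no constant $\beta>0$ for which this can be done in total time $O(N^{3-\beta})$ with error probability at most $1/3$.

\begin{thm}\label{lower}
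Assume the OMv conjecture. There is an absolute constant $C$ such that the following holds for all $0<\alpha<1$ and $\beta>0$. Consider real symmetric tridiagonal matrices of order $n$ and norm at most $1$. No data structure with polynomial preprocessing time can both update diagonal entries in time $O(n^{\alpha-\beta})$ and return any requested $\lambda_i$ to accuracy $n^{-C}$ in time $O(n^{1-\alpha-\beta})$. This remains true for amortized bounds, and for randomized structures in which each answer is correct with probability at least $2/3$.
\end{thm}
\begin{pf}
Suppose such a structure exists. Given $M\in\{0,1\}^{P\times R}$, build it for the matrix $T$ of Proposition \ref{encode}, and find the index $i_a$ of each eigenvalue $\theta_a$. Let $\tau=n^{-2C_0}/100$. For $v\in\{0,1\}^R$, use $R$ updates to set the stored matrix to $T+E$, where
\[
E=\tau\sum_b\frac{v_b}{\zeta_b}\,e_{j_b}e_{j_b}^T,\qquad\|E\|\le2\tau .
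\]
Lemma \ref{first} and \eqref{comp} give
\[
\Bigl|\lambda_{i_a}(T+E)-\theta_a-\tau c_a\Bigl(\sum_bv_b+\sum_bM_{ab}v_b\Bigr)\Bigr|\le8\tau^2n^{C_0}<\frac{\tau c_a}{10}.
\]
Choose $C$ so that $n^{-C}\le\tau n^{-C_0}/10$. Round all data to $O(\log n)$ bits, finely enough that the stored matrix changes by at most $n^{-C}$ in norm. One query then determines the integer $\sum_bM_{ab}v_b$. So $R$ updates and $P$ queries compute $Mv$.

Take $P=\lceil\nu^\alpha\rceil$ and $R=\lceil\nu^{1-\alpha}\rceil$, so that $n=\Theta(\nu)$. One product costs $O(\nu^{1-\beta'})$ for some $\beta'>0$. Now cut an $N$-by-$N$ Boolean matrix into $O(N^2/\nu)$ tiles of size $P$-by-$R$. Here $\nu=N^\kappa$, with $\kappa>0$ so small that a tile is preprocessed in time $O(N^{1/2})$. In the randomized case, keep $O(\log N)$ independent copies for each tile and take medians. All $N$ products are then computed online in time
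\[
\bigl(N^{5/2}+N^{3-\kappa\beta'}\bigr)(\log N)^{O(1)},
\]
which contradicts the conjecture.
\end{pf}

Theorem \ref{main} with $d=n$ and $s=\lceil n^{1-\alpha}\rceil$ attains the exponents $\alpha$ and $1-\alpha$.

\appendix
\section{Merging in finite precision}
We prove Lemma \ref{merge}. The method is that of \cite{ge,gr}. Since $O(L)$ bits are available, crude error estimates suffice.

\subsection{Fast summation}
Suppose we are given at most $n$ poles $\theta_j\in[-3,3]$ with bounded coefficients $c_j$. We wish to evaluate
\[
\sum_jc_j(t-\theta_j)^{-e},\qquad e\in\{1,2\},
\]
at points $t\in[-3,3]$ whose distance from every pole is at least $2\delta'$. Here $\delta'=2^{-O(L)}$ is a power of two, and the accuracy required is $2^{-O(L)}$. This can be done in time $L^{O(1)}$ per pole and per point, as follows.

For each dyadic interval $J$ of length at least $\delta'$ that contains a pole, let $\sigma_J$ be its center, and store the first $O(L)$ moments
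\[
\sum_{\theta_j\in J}c_j\left(\frac{\theta_j-\sigma_J}{|J|}\right)^l,\qquad l=0,1,2,\dots.
\]
As in Section \ref{two}, the $O(L)$ maximal intervals far from $\{t\}$ cover all the poles. On each of them $|\theta_j-\sigma_J|\le|t-\sigma_J|/3$. The Taylor series of the kernel about $\sigma_J$ therefore reaches the required accuracy after $O(L)$ terms, and its sum over $J$ can be read from the moments. The only powers taken are of numbers of modulus at most $1$, and all other factors are at most $2^{O(L)}$. So $O(L)$ bits suffice.

\subsection{Multiple poles and the secular equation}
We must diagonalize
\[
K^+=\begin{bmatrix}\operatorname{diag}(\theta_1,\dots,\theta_m)&z\\z^H&a\end{bmatrix},\qquad\theta_1\le\dots\le\theta_m,
\]
and apply the change of basis to the at most $h$ columns of the coupling matrix $B^+$. The case $m=0$ is trivial.

Let $\omega$ be a power of two in $[\delta/(12n),\delta/(6n)]$. Add $j\omega$ to $\theta_j$, and replace by $\omega$ every $z_j$ with $|z_j|<\omega$. This changes $K^+$ by at most $3m\omega\le\delta/2$, so its norm is now at most $3$. The new poles are at least $\omega$ apart. The eigenvalues of the modified matrix are the $m+1$ zeros $t_i$ of
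\[
f(t)=t-a+\sum_j\frac{|z_j|^2}{\theta_j-t}.
\]
They lie in $[-3,3]$ and strictly interlace the poles, and $f'\ge1$ away from the poles. If a zero $t$ is within $\omega/2$ of $\theta_j$, then
\[
\frac{\omega^2}{|t-\theta_j|}\le6+\frac{18}\omega\le\frac{24}\omega .
\]
Hence every zero is at least $\omega^3/24$ away from every pole.

We bisect for all the zeros simultaneously, starting from brackets that stay $\omega^3/32$ away from the poles. Each round evaluates $f$ at the midpoints to an accuracy $\xi$, using fast summation. If a computed value has modulus at most $2\xi$, the midpoint is within $3\xi$ of the zero, because $f'\ge1$. Otherwise the computed sign is correct. After $O(\log(1/\xi))$ rounds, all zeros are known to within $3\xi$.

The exact unitary eigenvector matrix $Q$ of the modified matrix has columns
\[
f'(t_i)^{-1/2}\Bigl(\frac{z_1}{t_i-\theta_1},\ \dots,\ \frac{z_m}{t_i-\theta_m},\ 1\Bigr)^T .
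\]
So $Q^HB^+$ is obtained from one summation with $e=2$, and one with $e=1$ for each column of $B^+$. On the brackets, the resulting expressions are Lipschitz in $t_i$ with constant $\omega^{-O(1)}$. Taking $\xi$ to be a sufficiently high fixed power of $\omega$, we obtain both $\operatorname{diag}(t_i)$ and $Q^HB^+$ with error at most $\delta/4$ in norm. Together they form a diagonal $\delta$-rounding of $\M^+$, computed in time $\Ot(m+1)$. \hfill$\square$

\end{document}
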